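# M-STATIONARITY OF A SECOND-ORDER AUGMENTED LAGRANGIAN METHOD FOR MATHEMATICAL PROGRAMS WITH SWITCHING CONSTRAINTS UNDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Li and Yang analyzed the safeguarded augmented Lagrangian method (ALM) for the mathematical program with switching constraints (MPSC). Their results need either bounded multipliers for the switching constraints or the MPSC linear independence constraint qualification. We remove both requirements for twice continuously differentiable data, provided that the subproblem solutions pass a coarse curvature test. With penalty parameter $\rho$, the test tolerates negative curvature of size $o(\rho^{1/3})$. If the inequality constraints are penalized with the parameter $\rho^\alpha$, $0<\alpha<1/3$, then a feasible accumulation point is M-stationary under the MPSC relaxed constant positive linear dependence condition, under MPSC quasi-normality, and more generally under error bounds for certain subsystems of the constraints. When no inequality is active, the same holds with the usual single penalty parameter. Examples show that both exponents $1/3$ are sharp and that strong stationarity cannot be concluded.

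*2020 Mathematics Subject Classification.* 90C26; 90C30.

*Key words and phrases.* Switching constraints; augmented Lagrangian method; M-stationarity; error bound; either-or constraints.

## 1. Introduction

We study the mathematical program with switching constraints (MPSC)

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_i(x)\le 0,\ i=1,\dots,m,\\ & h_i(x)=0,\ i=1,\dots,p,\\ & F_t(x):=G_t(x)H_t(x)=0,\ t=1,\dots,l,\end{array}\tag{1}$$

whose data $f,g_i,h_i,G_t,H_t:\mathbb R^n\to\mathbb R$ are twice continuously differentiable. Its feasible set is denoted by $\mathcal X$. The gradient of $F_t$ vanishes wherever both factors do, so the standard constraint qualifications usually fail. Mehlitz [17] therefore introduced weak (W-), Mordukhovich (M-) and strong (S-) stationarity, together with a tailored linear independence constraint qualification (MPSC LICQ). Weaker conditions, such as the relaxed constant positive linear dependence condition (MPSC RCPLD) and MPSC quasi-normality, still make local minimizers M-stationary [15, 16].

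Guo, Li and Yang [11] applied the safeguarded augmented Lagrangian method (ALM) of [1] to (1). They showed that a feasible accumulation point is S-stationary under MPSC RCPLD if the multipliers of the constraints $F_t=0$ are bounded. If these multipliers diverge, they obtained W-stationarity under MPSC LICQ. The case in which the multipliers diverge and MPSC LICQ fails was left open. Under MPSC RCPLD, this case occurs whenever the iterates approach a local minimizer that is not S-stationary.

The closest other results concern complementarity constraints. Izmailov, Solodov and Uskov [12] proved Clarke stationarity under a tailored LICQ, and weaker qualifications for Clarke stationarity were studied in [6]. Andreani, Secchin and Silva [7] showed that a second-order ALM reaches M-stationary points. We take from them the idea of using curvature for this purpose, but their theorem still requires the tailored LICQ.

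M-stationarity under weaker conditions is known for methods that treat the disjunction differently. These include the relaxation scheme of [14] and the ALMs of [3, 10, 13], which keep the disjunctive constraints in the subproblems. A recent method of the latter type reaches S-stationarity under linear independence [9]. The smoothed ALM of [20] gives asymptotic Clarke stationarity, and asymptotic M-stationarity under a further condition on the iterates. To our knowledge, M-stationarity without linear independence or assumptions on the multipliers has not been proved for an ALM that simply penalizes the products.

We prove such results for subproblem solutions whose negative curvature is $o(\rho^{1/3})$. Here $\rho$ is the penalty parameter for $h$ and $F$, and $g$ is penalized with $\rho^\alpha$. Let $x^*$ be a feasible accumulation point.

- If $\alpha<1/3$, then $x^*$ is M-stationary under an error bound condition implied by MPSC RCPLD and by MPSC quasi-normality (Theorem 3.5). For every $\alpha\in[1/3,1]$ this is false, even for affine data (Example 4.3).
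- For the usual choice $\alpha=1$, the same conclusion holds if no inequality is active. It also holds with active inequalities under a stronger error bound condition and a condition on their gradients (Theorem 3.6).
- If $\alpha\le1/7$ and the negative curvature is $O(\rho^\alpha)$, then error bounds that do not involve $g$ suffice for asymptotic M-stationarity (Theorem 3.7).

The main step uses the curvature test and a determinant inequality to select at most one factor from each switching constraint, so that the selected gradients control all the others.

Section 2 collects the definitions. Section 3 contains the convergence analysis and an application to either-or constraints. Section 4 gives the examples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the componentwise product. For a vector function $\phi$, the columns of $\nabla\phi$ are the gradients of its components, and $\phi_J$ is the subvector indexed by $J$. For $x^*\in\mathcal X$, put

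$$\begin{aligned}\mathcal I_g^*&=\{i: g_i(x^*)=0\}, & \mathcal I_G^*&=\{t:G_t(x^*)=0\ne H_t(x^*)\},\\ \mathcal I_{GH}^*&=\{t:G_t(x^*)=H_t(x^*)=0\}, & \mathcal I_H^*&=\{t:H_t(x^*)=0\ne G_t(x^*)\}.\end{aligned}$$

For $\lambda=(\lambda_g,\lambda_h,\lambda_G,\lambda_H)$, let

$$L_{MPSC}(x,\lambda)=f(x)+g(x)^\top\lambda_g+h(x)^\top\lambda_h+G(x)^\top\lambda_G+H(x)^\top\lambda_H,$$

and consider the conditions

$$\lambda_g\ge0,\quad g(x^*)^\top\lambda_g=0,\quad [\lambda_G]_{\mathcal I_H^*}=0,\quad[\lambda_H]_{\mathcal I_G^*}=0,\tag{2}$$

$$[\lambda_G]_t[\lambda_H]_t=0,\quad t\in\mathcal I_{GH}^*.\tag{3}$$

**Definition 2.1** ([17, 18]). The point $x^*\in\mathcal X$ is *W-stationary* if $\nabla_xL_{MPSC}(x^*,\lambda)=0$ for some $\lambda$ satisfying (2). It is *M-stationary* if $\lambda$ can be chosen to satisfy (3) as well, and *S-stationary* if both factors in (3) can be taken to be zero. It is *asymptotically M-stationary* if $\nabla_xL_{MPSC}(y^k,\tilde\lambda^k)\to0$ for some $y^k\to x^*$ and some $\tilde\lambda^k$ satisfying (2) and (3).

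We give the active functions common labels:

- $\phi_j$, $j\in\mathcal E^*$, are the functions $h_i$, $G_t$ ($t\in\mathcal I_G^*$) and $H_t$ ($t\in\mathcal I_H^*$);
- $\phi_j$, $j\in\mathcal D$, are the functions $G_t$ and $H_t$ with $t\in\mathcal I_{GH}^*$.

The two labels in $\mathcal D$ that belong to the same $t$ form a *pair* $\{j,j'\}$. A set $I\subseteq\mathcal D$ is *admissible* if it contains at most one label of each pair.

**Definition 2.2** ([15, 16, 17]). Let $x^*\in\mathcal X$.

(a) *MPSC LICQ* holds if $\nabla g_i(x^*)$, $i\in\mathcal I_g^*$, and $\nabla\phi_j(x^*)$, $j\in\mathcal E^*\cup\mathcal D$, are linearly independent.

(b) Let $B_0\subseteq\mathcal E^*$ index a basis of the range of $\nabla\phi_{\mathcal E^*}(x^*)$. *MPSC RCPLD* holds if $\nabla\phi_{\mathcal E^*}$ has constant rank near $x^*$ and the following is true for all $P\subseteq\mathcal I_g^*$ and all admissible $I$. If
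$$\nabla g_P(x^*)a+\nabla\phi_{B_0\cup I}(x^*)b=0$$
for some $(a,b)\ne0$ with $a\ge0$, then these gradients are linearly dependent at every point near $x^*$.

(c) *MPSC quasi-normality* holds if there are no admissible $I$, vector $(a,b)\ne0$ with $a\ge0$, and sequence $y^k\to x^*$ such that
$$\nabla g_{\mathcal I_g^*}(x^*)a+\nabla\phi_{\mathcal E^*\cup I}(x^*)b=0,$$
$a_ig_i(y^k)>0$ whenever $a_i\neq0$, and $b_j\phi_j(y^k)>0$ whenever $b_j\ne0$.

A system of equations and inequalities solved by $x^*$ has an *error bound* at $x^*$ if, near $x^*$, the distance to its solution set is at most a constant times the sum of the constraint violations.

**Definition 2.3.** For admissible $I$, consider the system

$$\phi_j(x)=0,\quad j\in\mathcal E^*\cup I.\tag{4}$$

- **(EB0)** holds if every system (4) has an error bound at $x^*$.
- **(EB1)** holds if (EB0) holds and every system (4), with $g(x)\le0$ added, has an error bound at $x^*$.
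- **(EB2)** holds if every system (4), with $g_P(x)=0$ added for any $P\subseteq\mathcal I_g^*$, has an error bound at $x^*$.

The three conditions coincide when $\mathcal I_g^*=\emptyset$. All of them hold under MPSC LICQ. By Hoffman's lemma, they also hold when $g,h,G,H$ are affine.

**Proposition 2.4.** *Each of MPSC RCPLD and MPSC quasi-normality implies (EB1).*

*Proof.* For a $C^2$ system of equations and inequalities, an error bound follows from RCPLD [5] and from quasi-normality [19]. These are conditions (b) and (c) above with $l=0$. MPSC quasi-normality directly gives quasi-normality of (4), with or without $g\le0$.

Assume MPSC RCPLD; compare [21, Section 5.3]. Choose $B_1\subseteq I$ so that $B_0\cup B_1$ indexes a basis of the range of $\nabla\phi_{\mathcal E^*\cup I}(x^*)$. These gradients remain independent near $x^*$, and those indexed by $B_0$ continue to span the range of $\nabla\phi_{\mathcal E^*}$. For $j\in I\setminus B_1$, the gradients indexed by $B_0\cup B_1\cup\{j\}$ remain dependent. Hence $\nabla\phi_{\mathcal E^*\cup I}$ has constant rank. The other requirement of RCPLD is Definition 2.2(b) for the admissible set $B_1$. Thus (4) satisfies RCPLD, with or without $g\le0$. □

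## 3. Augmented Lagrangian method

We analyze the method for problem (1) and then specialize the result to either-or constraints.

### 3.1. Augmented Lagrangian method for the MPSC

Fix $\alpha\in(0,1]$ and write $\gamma=\rho^\alpha$. For $\mu=(\mu_g,\mu_h,\mu_o)$, define

$$L(x,\mu)=f(x)+g(x)^\top\mu_g+h(x)^\top\mu_h+F(x)^\top\mu_o,$$

$$L_\rho(x,\mu)=f(x)+\frac{\|\mu_h+\rho h(x)\|^2+\|\mu_o+\rho F(x)\|^2}{2\rho}+\frac{\|\max\{0,\mu_g+\gamma g(x)\}\|^2}{2\gamma}.$$

If $\alpha=1$ or $m=0$, this is the augmented Lagrangian used in [11].

**Algorithm 3.1.** Choose $\rho_0\ge1$, $\theta\in[0,1)$, $\sigma>1$ and a compact box $\Omega\subset\mathbb R_+^m\times\mathbb R^p\times\mathbb R^l$ containing $0$. Choose nonnegative tolerances $\epsilon_k\to0$ and a nonnegative function $\delta$ with $\delta(\rho)=o(\rho^{1/3})$ as $\rho\to\infty$. Set $k=0$.

*Step 1.* Choose $\bar\mu^k\in\Omega$, for instance the projection of $\mu^{k-1}$ when $k>0$, and put $\gamma_k=\rho_k^\alpha$. Find $x^k$ such that

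$$\|\nabla_xL_{\rho_k}(x^k,\bar\mu^k)\|\le\epsilon_k,\qquad d^\top M_kd\ge-\delta(\rho_k)\|d\|^2\quad\text{for all }d\in\mathbb R^n.\tag{5}$$

Here, with all functions evaluated at $x^k$,

$$\mu_g^k=\max\{0,\bar\mu_g^k+\gamma_kg\},\qquad\mu_h^k=\bar\mu_h^k+\rho_kh,\qquad\mu_o^k=\bar\mu_o^k+\rho_kF,$$

$$M_k=\nabla^2_{xx}L(x^k,\mu^k)+\rho_k\nabla h\nabla h^\top+\rho_k\nabla F\nabla F^\top+\gamma_k\sum_{i\in\mathcal A_k}\nabla g_i\nabla g_i^\top,$$

and $\mathcal A_k=\{i:[\bar\mu_g^k]_i+\gamma_kg_i\ge-1\}$.

*Step 2.* Put $\beta^k=\max\{\|h(x^k)\|_\infty,\|F(x^k)\|_\infty,\|\min\{\mu_g^k,-g(x^k)\}\|_\infty\}$.

*Step 3.* If $k=0$ or $\beta^k\le\theta\beta^{k-1}$, put $\rho_{k+1}=\rho_k$. Otherwise put $\rho_{k+1}=\sigma\rho_k$. Increase $k$ by one and return to Step 1.

The curvature test follows the second-order ALM of [2], except that its tolerance may tend to infinity.

Every local minimizer of $L_{\rho_k}(\cdot,\bar\mu^k)$ satisfies (5) with zero tolerances. To see this, drop the maximum in the inequality terms whose argument is nonnegative at the minimizer, and delete the other inequality terms. The resulting $C^2$ function locally majorizes $L_{\rho_k}$ and agrees with it at the minimizer. Its Hessian there is thus positive semidefinite, and $M_k$ dominates this Hessian. If the tolerances are positive, all nearby points satisfy (5) too.

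The *MPSC multipliers* of the method are

$$\lambda^k=\big(\mu_g^k,\ \mu_h^k,\ \mu_o^k\circ H(x^k),\ \mu_o^k\circ G(x^k)\big).$$

They satisfy $\|\nabla_xL_{MPSC}(x^k,\lambda^k)\|\le\epsilon_k$, and they can be bounded while $\mu_o^k$ diverges.

We begin with two lemmas that do not depend on the algorithm. The first is a variant of the classical maximal-volume argument.

**Lemma 3.1.** *Let $D\in\mathbb R^{q\times q}$ be symmetric positive semidefinite and let $a_i,b_i\in\mathbb R^q$, $i=1,\dots,u$. Put*

$$Q=D+\sum_i(a_ia_i^\top+b_ib_i^\top),\qquad Q^+=D+\sum_i(a_i+b_i)(a_i+b_i)^\top.$$

*If $0\prec Q\preceq\kappa Q^+$, then there are $w_i\in\{a_i,b_i\}$ such that*

$$Q\preceq4^u\kappa^q\Big(D+\sum_iw_iw_i^\top\Big).$$

*Proof.* For $A\succeq0$, we have $\det(A+ww^\top)=\det A+w^\top\operatorname{adj}(A)w$ and $\operatorname{adj}(A)\succeq0$. Hence

$$\det\big(A+(a+b)(a+b)^\top\big)\le4\max\{\det(A+aa^\top),\det(A+bb^\top)\}.$$

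Applying this successively for $i=1,\dots,u$ gives a matrix $\tilde Q=D+\sum_iw_iw_i^\top$ with

$$\det\tilde Q\ge4^{-u}\det Q^+\ge4^{-u}\kappa^{-q}\det Q.$$

Since $\tilde Q\preceq Q$, the eigenvalues of $Q^{-1/2}\tilde QQ^{-1/2}$ lie in $[0,1]$. Each is therefore at least their product, which is at least $4^{-u}\kappa^{-q}$. □

The next lemma rests on the known fact that an error bound makes the solution set of a system of equations a manifold; see [8].

**Lemma 3.2.** *Suppose that the $C^2$ system $\phi_J(x)=0$ has an error bound at its solution $x^*$. Let $B\subseteq J$ index a basis of the range of $\nabla\phi_J(x^*)$. Then there is $C>0$ such that, for all $x$ near $x^*$ and all $(d,s)\in\mathbb R^n\times\mathbb R$ with $\nabla\phi_B(x)^\top d=s\phi_B(x)$,*

$$\|\nabla\phi_J(x)^\top d-s\phi_J(x)\|\le C\|\phi_B(x)\|\,\|d\|.$$

*Proof.* Complete $y=\phi_B(x)$ to $C^2$ coordinates $(y,z)$ centered at $x^*$, and write $\phi_J(x)=\psi(y,z)$. Then $\partial_z\psi(0,0)=0$, and every zero of $\psi$ has $y=0$. For small $z$, the error bound gives a zero $(0,\bar z)$ with $\|z-\bar z\|\le C\|\psi(0,z)\|$. By the mean value inequality, as $z\to0$,

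$$\|\psi(0,z)\|\le o(1)\|z-\bar z\|\le o(1)\|\psi(0,z)\|.$$

Thus $\psi(0,z)=0$ for small $z$, and so $\psi(y,z)=\big(\int_0^1\partial_y\psi(ty,z)\,dt\big)y$. In other words, $\phi_J=\Theta\phi_B$ near $x^*$ for a $C^1$ matrix function $\Theta$. Consequently,

$$\nabla\phi_J^\top d-s\phi_J=\Theta(\nabla\phi_B^\top d-s\phi_B)+(\Theta'(x)d)\phi_B,$$

which proves the estimate. □

We now fix the setting of the convergence proofs. Let $x^k\to x^*\in\mathcal X$ along a subsequence $\mathcal K$.

If $\{\rho_k\}$ is bounded, then $\{\mu^k\}_{\mathcal K}$ and $\{\lambda^k\}_{\mathcal K}$ are bounded, and $\beta^k\to0$. Passing to the limit in (5) shows that $x^*$ is S-stationary. All three theorems below hold in this case, so **we assume from now on that $\rho_k\to\infty$**.

We take $k\in\mathcal K$ large and suppress it. Functions are evaluated at $x=x^k$ unless stated otherwise, and $C$ denotes positive constants independent of $k$. Since $\gamma\to\infty$, we have $\mathcal A_k\subseteq\mathcal I_g^*$. The vector $\mu_g$ vanishes outside $\mathcal A_k$. Two cases are treated together.

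- **Case 1: $\alpha<1/3$ and (EB0) holds.** Put $\mathcal E=\mathcal E^*$, $\nu=\mu_g$ and $\Delta=\delta(\rho)+\gamma$.
- **Case 2: $\alpha=1$ and (EB2) holds.** After splitting $\mathcal K$ into finitely many parts, we may assume that $\mathcal A_k=\mathcal A$ is constant. Form $\mathcal E$ by adding to $\mathcal E^*$ labels for the functions $g_i$, $i\in\mathcal A$. Put $\nu=0$ and $\Delta=\delta(\rho)$.

For $t\notin\mathcal I_{GH}^*$, we henceforth let the corresponding $\phi_j$ be the product $F_t$ instead of its vanishing factor. The other factor is nonzero near $x^*$, so this changes neither the error bounds nor the spans of gradients at $x^*$. In both cases $\Delta=o(\rho^{1/3})$, and $\phi_{\mathcal E\cup I}=0$ has an error bound for every admissible $I$.

Put $\omega_j=\sqrt\rho$ for $j\in\mathcal E$ and $\omega_j=\sqrt\rho\,\phi_{j'}$ for $j\in\mathcal D$. For $j\in\mathcal E\cup\mathcal D$, define

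$$W_j=\omega_j^2,\qquad e_j=\omega_j\phi_j,\qquad\eta_j=W_j\phi_j,\qquad\xi_j(d,s)=\omega_j(\nabla\phi_j^\top d-s\phi_j).$$

Then $W_j\le\rho$, and $e_j=e_{j'}$ for each pair. Finally, let

$$N=1+\|\nu\|+\|\eta\|,\qquad\tau=(N/\rho)^{1/3}.$$

Feasibility of $x^*$ gives $\|\nu\|=o(\gamma)$ and $\|\eta\|=o(\rho)$. Thus $\tau\to0$ and

$$\chi:=\frac{(N+\Delta)\tau}{N}\le\tau+\Delta\rho^{-1/3}\to0.\tag{6}$$

We also have

$$e_j^2=\eta_j\phi_j\le N\tau,\qquad j\in\mathcal E\cup\mathcal D.\tag{7}$$

Indeed, $e_j^2\le N^2/\rho=N\tau^3$ for $j\in\mathcal E$. For the pair belonging to $t$, we have $\rho^2|F_t|^3=|\eta_j\eta_{j'}|\le N^2$. Hence $|F_t|\le\tau^2$ and $e_j^2=\rho F_t^2\le\rho\tau^4=N\tau$.

For $j\in\mathcal E$, the number $\eta_j$ differs by $O(1)$ from the corresponding component of $\mu^k$. For $j\in\mathcal D$, it differs by $o(1)$ from the corresponding component of $\lambda^k$. Therefore $\|\lambda^k\|\le CN$, and the first condition in (5) gives

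$$\nabla g\,\nu+\sum_{j\in\mathcal E\cup\mathcal D}\eta_j\nabla\phi_j=O(1).\tag{8}$$

For the pair belonging to $t$, with the forms $\xi_j$ evaluated at $(d,0)$,

$$\rho(\nabla F_t^\top d)^2=(\xi_j+\xi_{j'})^2,\qquad[\mu_o]_t\,d^\top\nabla^2F_t\,d=2\xi_j\xi_{j'}+O(N)\|d\|^2.$$

The other terms of $\nabla_{xx}^2L$ are $O(N)$. In Case 1, the last term of $M_k$ is $O(\gamma)$. The second condition in (5) thus yields, at every $(d,0)$,

$$\sum_{j\in\mathcal E}\xi_j^2+\sum_{\text{pairs}}\big(\xi_j^2+4\xi_j\xi_{j'}+\xi_{j'}^2\big)\ge-C(N+\Delta)\|d\|^2.\tag{9}$$

The following lemma is the central estimate.

**Lemma 3.3.** *In Cases 1 and 2, there is $C>0$ such that the following holds for all large $k\in\mathcal K$ and all $K\in[N+\Delta,\rho]$. Put*

$$\mathcal J=\{j\in\mathcal E\cup\mathcal D:W_j\ge K\},\quad v=\sum_{j\in\mathcal J}\eta_j\nabla\phi_j,\quad E=\sum_{j\in\mathcal J}e_j^2,\quad r=\|\phi_{\mathcal J}\|.$$

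(i) *There are $B\subseteq\mathcal J$, with $B\cap\mathcal D$ admissible, and $\zeta$, with $\|\zeta\|\le CN$, such that*

$$\Big\|\sum_{j\in\mathcal E\cup\mathcal D}\eta_j\nabla\phi_j-\nabla\phi_B\,\zeta\Big\|^2\le CKN\tau.$$

(ii) $E\le C\big(\|v\|^2/K+Kr^2\big)$.

*Proof.* Note that $\mathcal E\subseteq\mathcal J$. Let $\mathcal P$ be the set of pairs contained in $\mathcal J$, and let $\mathcal U$ consist of the remaining labels of $\mathcal J$. Define quadratic forms in $(d,s)$ by

$$Q=K\|d\|^2+\sum_{j\in\mathcal J}\xi_j^2,\qquad Q^+=K\|d\|^2+\sum_{j\in\mathcal U}\xi_j^2+\sum_{\{j,j'\}\in\mathcal P}(\xi_j+\xi_{j'})^2.$$

In (9), use $a^2+4ab+b^2=2(a+b)^2-(a^2+b^2)$ for the pairs in $\mathcal P$, and $a^2+4ab+b^2\le3(a^2+b^2)$ for the other pairs. Since $\xi_j(d,0)^2\le CK\|d\|^2$ for $j\notin\mathcal J$, we obtain

$$Q(d,0)\le CQ^+(d,0).\tag{10}$$

Call $S$ a *selection* if it consists of $\mathcal U$ and one label from each pair in $\mathcal P$. Then $\mathcal E\subseteq S$ and $S\cap\mathcal D$ is admissible. Put $Q_S=K\|d\|^2+\sum_{j\in S}\xi_j^2$. We claim that each selection contains a set $B$ such that $\nabla\phi_B(x^*)$ has full column rank and

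$$Q_S(d,s)\le CK\|d\|^2\quad\text{whenever }\nabla\phi_B^\top d=s\phi_B.\tag{11}$$

Order $S$ by nonincreasing $W_j$, with $\mathcal E$ first. Put a label in $B$ if its gradient at $x^*$ is not in the span of the preceding gradients. For $j\in S$, let $J$ consist of $\mathcal E$ and all labels up to and including $j$. The system $\phi_J=0$ has an error bound, and $B\cap J$ indexes a basis of its gradients at $x^*$. For $b\in J$ we have $W_b\ge W_j$, so

$$|\phi_b|=|\eta_b|/W_b\le N/W_j.$$

If $\nabla\phi_B^\top d=s\phi_B$, Lemma 3.2 and the inequalities $N\le K\le W_j$ give

$$\xi_j(d,s)^2\le CW_j(N/W_j)^2\|d\|^2\le CK\|d\|^2.$$

Only finitely many index sets can occur, so the constants are uniform. This proves (11).

(i) By (10) and Lemma 3.1 in $\mathbb R^n$, some selection satisfies $Q(d,0)\le CQ_S(d,0)$ for all $d$. Take $B$ as in (11). If $\nabla\phi_B^\top d=0$, then

$$(v^\top d)^2=\Big(\sum_{j\in\mathcal J}e_j\xi_j(d,0)\Big)^2\le E\,Q(d,0)\le CEK\|d\|^2.$$

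Let $\nabla\phi_B\,\zeta$ be the orthogonal projection of $v$ onto the range of $\nabla\phi_B$. The last inequality and (7) give $\|v-\nabla\phi_B\,\zeta\|^2\le CKN\tau$. Full column rank at $x^*$ gives $\|\zeta\|\le C\|v\|\le CN$. For $j\notin\mathcal J$, we have $\eta_j^2=W_je_j^2\le KN\tau$. Together these estimates prove (i).

(ii) We may assume that $E>\|v\|^2/K$. For all $(d,s)$,

$$sE=v^\top d-\sum_{j\in\mathcal J}e_j\xi_j(d,s).$$

The first term on the right is at most $\sqrt{EK}\|d\|\le\sqrt{EQ^+(d,s)}$ in absolute value. Because $e_j=e_{j'}$, the Cauchy–Schwarz inequality bounds the sum by $\sqrt{EQ^+(d,s)}$ as well. Hence

$$s^2E\le4Q^+(d,s).\tag{12}$$

Using $\xi_j(d,s)=\xi_j(d,0)-se_j$ together with (10) and (12), we find

$$Q(d,s)\le2Q(d,0)+2s^2E\le C\big(Q^+(d,0)+s^2E\big)\le C\big(Q^+(d,s)+s^2E\big)\le CQ^+(d,s).$$

Since $E>0$, the form $Q$ is positive definite on $\mathbb R^{n+1}$. Lemma 3.1, now applied in $\mathbb R^{n+1}$, gives a selection with $Q\le CQ_S$. Take $B$ as in (11) for this selection, and choose $d$ with $\nabla\phi_B^\top d=\phi_B$ and $\|d\|\le Cr$. Then

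$$E\le4Q^+(d,1)\le8Q(d,1)\le CQ_S(d,1)\le CKr^2.\qquad\square$$

**Lemma 3.4.** *In Cases 1 and 2, $N\le C(1+\|\nu\|)$ along $\mathcal K$.*

*Proof.* Otherwise there is a subsequence on which $1+\|\nu\|=o(N)$ and $\eta/N$ converges to a nonzero vector. Let $T$ be the support of this limit, and put

$$r_0=\max_{j\in T}|\phi_j|>0,\qquad\Lambda=N/r_0.$$

By (7), $r_0\le C\tau$. Thus $N+\Delta=o(\Lambda)$ by (6).

Pass to a further subsequence on which every ratio $W_j/\Lambda$ converges in $[0,\infty]$. Let $\mathcal J_0$ be the set of labels with nonzero limit. For $j\in T$, we have $W_j=|\eta_j|/|\phi_j|\ge\Lambda/C$, so $T\subseteq\mathcal J_0$. Since $\eta_j=o(N)$ outside $T$, (8) gives

$$v:=\sum_{j\in\mathcal J_0}\eta_j\nabla\phi_j=o(N).$$

Now choose

$$K=N+\Delta+\sum_{j\notin\mathcal J_0}W_j+\frac{\|v\|}{r_0}=o(\Lambda).$$

For large $k$, the inequality $W_j\ge K$ holds exactly for $j\in\mathcal J_0$. In particular $K\le\rho$, and Lemma 3.3 applies with $\mathcal J=\mathcal J_0$. For $j\in\mathcal J_0$ we have $|\phi_j|\le N/W_j\le Cr_0$, so $r\le Cr_0$. Part (ii) yields

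$$E\le C\big(\|v\|r_0+Kr_0^2\big)=o(Nr_0).$$

On the other hand, a label $j\in T$ with $|\phi_j|=r_0$ gives $E\ge|\eta_j|r_0\ge Nr_0/C$. This is a contradiction. □

We can now prove the main theorem. It makes no assumption on $\{\mu_o^k\}$.

**Theorem 3.5.** *Let $\{x^k\}$ be generated by Algorithm 3.1 with $0<\alpha<1/3$, and let $x^k\to x^*\in\mathcal X$ along $\mathcal K$. Suppose that (EB1) holds at $x^*$, as it does under MPSC RCPLD or MPSC quasi-normality. Then $\{\lambda^k\}_{k\in\mathcal K}$ is bounded and $x^*$ is M-stationary.*

*Proof.* We are in Case 1. We first show that $N$ is bounded. For ordinary nonlinear programs, error bounds are known to give bounded multipliers [4]. Lemma 3.3 allows us to use this principle on one of the systems in (EB1).

Suppose that $N\to\infty$ on a subsequence. By Lemma 3.4, $\|\nu\|\ge N/C$. Take

$$K=\frac{N+\Delta}{\sqrt\chi}=\frac{\sqrt\chi\,N}{\tau}=\sqrt\chi\,\rho\tau^2.$$

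By (6), we have $K\in[N+\Delta,\rho]$, $\gamma=o(K)$ and $KN\tau=o(N^2)$. Lemma 3.3(i) and (8) give a set $B$, which we may assume constant, and $\zeta=O(N)$ such that

$$\nabla g\,\nu+\nabla\phi_B\,\zeta=o(N).\tag{13}$$

For $j\in\mathcal E\cup B$, we have $|\phi_j|\le N/K=o(N/\gamma)$. Also $\max\{0,g_i\}\le\nu_i/\gamma\le N/\gamma$.

Let $\bar x$ be a point nearest to $x$ in the set $\{g\le0,\ \phi_{\mathcal E\cup B}=0\}$, and put $d=x-\bar x$. Then $d\to0$, and $\|d\|\le CN/\gamma$ by (EB1). Taylor expansion gives

$$\nabla g_i^\top d\ge g_i-o(N/\gamma),\qquad\nabla\phi_B^\top d=o(N/\gamma).$$

Taking the inner product of (13) with $d$, we obtain $\nu^\top g\le o(N^2/\gamma)$. However,

$$\nu^\top g=\frac{\nu^\top(\nu-\bar\mu_g)}{\gamma}\ge\frac{N^2}{C\gamma}$$

for large $k$. This contradiction shows that $N$, and hence $\lambda^k$, is bounded along $\mathcal K$.

Pass to a subsequence on which $\lambda^k\to\lambda^*$ and $\eta\to\eta^*$. Then $\nabla_xL_{MPSC}(x^*,\lambda^*)=0$. The multipliers $[\mu_o^k]_t$, $t\notin\mathcal I_{GH}^*$, are bounded, and $\mu_g^k$ vanishes outside $\mathcal I_g^*$. Hence $\lambda^*$ satisfies (2). The indices in $\mathcal I_{GH}^*$ contribute to $\nabla_xL_{MPSC}(x^*,\lambda^*)$ the vector

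$$u=\sum_{j\in\mathcal D}\eta_j^*\nabla\phi_j(x^*).$$

Apply Lemma 3.3(i) with $K=N+\Delta$. Since $N$ is bounded, $KN\tau\to0$. On a further subsequence, $B$ is constant and $\zeta\to\zeta^*$. In the limit,

$$u-\sum_{j\in B\cap\mathcal D}\zeta_j^*\nabla\phi_j(x^*)\in\operatorname{span}\{\nabla\phi_j(x^*):j\in\mathcal E\}.\tag{14}$$

Here $\mathcal E=\mathcal E^*$, and (2) does not restrict the multipliers of these functions. We may therefore replace $u$ by the sum over $B\cap\mathcal D$ and absorb the difference in those multipliers. Since $B\cap\mathcal D$ is admissible, the new multiplier satisfies (2) and (3). □

If $\{\mu_o^k\}_{\mathcal K}$ is also bounded, the limit $\lambda^*$ above certifies S-stationarity, in agreement with [11, Theorem 3.3].

We turn to the usual augmented Lagrangian. Let $V_g$, $V_{\mathcal E}$ and $V_{\mathcal D}$ be the ranges of $\nabla g_{\mathcal I_g^*}(x^*)$, $\nabla\phi_{\mathcal E^*}(x^*)$ and $\nabla\phi_{\mathcal D}(x^*)$, respectively.

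**Theorem 3.6.** *Let $\{x^k\}$ be generated by Algorithm 3.1 with $\alpha=1$, and let $x^k\to x^*\in\mathcal X$ along $\mathcal K$. If (EB2) holds at $x^*$, then $\{\lambda^k\}_{k\in\mathcal K}$ is bounded and $x^*$ is W-stationary. If in addition*

$$V_g\cap(V_{\mathcal E}+V_{\mathcal D})\subseteq V_{\mathcal E},\tag{15}$$

*then $x^*$ is M-stationary. In particular, if no inequality is active at $x^*$, then MPSC RCPLD or MPSC quasi-normality suffices for M-stationarity.*

*Proof.* We are in Case 2, so $\nu=0$ and Lemma 3.4 shows that $N$ is bounded. The limiting argument in the proof of Theorem 3.5 gives W-stationarity and (14).

The vector in (14) belongs to $V_{\mathcal D}$ and can now be written as $u_g+u_0$ with $u_g\in V_g$ and $u_0\in V_{\mathcal E}$. Under (15), $u_g\in V_{\mathcal E}$. The replacement of $u$ can then be made without changing $\lambda_g^*$, and M-stationarity follows. The last assertion follows from Proposition 2.4, because in that case $V_g=\{0\}$ and (EB2) coincides with (EB1). □

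Both (EB2) and (15) hold under MPSC LICQ. In the other direction, a smaller exponent $\alpha$ gives a conclusion that needs no qualification involving $g$.

**Theorem 3.7.** *Let $\{x^k\}$ be generated by Algorithm 3.1 with $0<\alpha\le1/7$ and $\delta(\rho)=O(\rho^\alpha)$. Then every feasible accumulation point at which (EB0) holds is asymptotically M-stationary.*

*Proof.* We are in Case 1. Lemma 3.4 gives $N=o(\gamma)$. For $K=N+\Delta=O(\gamma)$, we get

$$KN\tau=KN^{4/3}\rho^{-1/3}=o(\gamma^{7/3}\rho^{-1/3})=o(1).$$

By (5),

$$\nabla f+\nabla g\,\mu_g+\nabla h\,\bar\mu_h+\nabla F\,\bar\mu_o+\sum_{j\in\mathcal E\cup\mathcal D}\eta_j\nabla\phi_j\to0.$$

By Lemma 3.3(i), the last sum may be replaced by $\nabla\phi_B\,\zeta$. The terms $[\bar\mu_o]_t\nabla F_t$ with $t\in\mathcal I_{GH}^*$ tend to zero and may be dropped.

For $t\in\mathcal I_G^*$, the coefficient of $\nabla F_t=H_t\nabla G_t+G_t\nabla H_t$ is $O(N)$, while $|G_t|\le C|F_t|\le CN/\rho$. The resulting multiple of $\nabla H_t$ is $O(N^2/\rho)=o(1)$ and may be dropped too. The indices in $\mathcal I_H^*$ are handled symmetrically. The remaining coefficients satisfy (2) and (3). □

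Condition (EB0) is automatic when $h,G,H$ are affine. Any MPSC can be put in this form by introducing slack variables for $G$ and $H$ and writing each nonlinear equation as two inequalities. For that formulation, Theorem 3.7 needs no constraint qualification. It gives the type of guarantee obtained in [13], here with unconstrained subproblems.

### 3.2. Augmented Lagrangian method for the EOCP

Consider the either-or-constrained program (EOCP) with $C^2$ data

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad c_t^1(x)\le0\ \vee\ c_t^2(x)\le0,\quad t=1,\dots,l.$$

Following [17], we rewrite it as the MPSC

$$\begin{array}{ll}\min_{x,z}&f(x)\\ \text{s.t.}&g(x)\le0,\quad h(x)=0,\quad z\le0,\\ &(c_t^1(x)-z_t^1)(c_t^2(x)-z_t^2)=0,\quad t=1,\dots,l.\end{array}\tag{16}$$

A *partial choice* at $x^*$ is a set $\Sigma$ of index pairs $(t,i)$ with $c_t^i(x^*)\le0$ that contains at most one pair for each $t$.

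**Corollary 3.8.** *Let $(x^*,z^*)$ be a feasible accumulation point of Algorithm 3.1 applied to (16) with $0<\alpha<1/3$. Suppose that $h(x)=0$ has an error bound at $x^*$, and that so does*

$$g(x)\le0,\qquad h(x)=0,\qquad c_t^i(x)\le0,\quad(t,i)\in\Sigma,\tag{17}$$

*for every partial choice $\Sigma$. Then there are $\lambda_h$ and $\lambda_g,\lambda^1,\lambda^2\ge0$ such that, at $x^*$,*

$$\nabla f+\nabla g\,\lambda_g+\nabla h\,\lambda_h+\nabla c^1\lambda^1+\nabla c^2\lambda^2=0,$$

$$\lambda_g\circ g=0,\qquad\lambda^1\circ c^1=\lambda^2\circ c^2=\lambda^1\circ\lambda^2=0.$$

*Proof.* For problem (16), each system (4) has the form $h(x)=0$, $c_t^i(x)=z_t^i$ for $(t,i)\in\Sigma$, where $\Sigma$ is a partial choice. To obtain its error bound, project $x$ to a point $\bar x$ of $\{h=0\}$ and replace $z_t^i$ by $c_t^i(\bar x)$ on $\Sigma$.

When the inequalities are added, note that

$$\max\{0,c_t^i(x)\}\le|c_t^i(x)-z_t^i|+\max\{0,z_t^i\}.$$

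Project $x$ to a solution $\bar x$ of (17). Replace $z_t^i$ by $c_t^i(\bar x)$ on $\Sigma$ and by $\min\{0,z_t^i\}$ elsewhere. The total displacement is at most a constant times the violation, so (EB1) holds.

By Theorem 3.5, $(x^*,z^*)$ is M-stationary. Put $\lambda^1=\lambda_G$ and $\lambda^2=\lambda_H$. Stationarity in $z$ identifies these vectors with the multipliers of $z\le0$, so they are nonnegative. If $\lambda_t^i>0$, then (2) gives $c_t^i(x^*)=(z^*)_t^i=0$. Finally, (2) and (3) give $\lambda^1\circ\lambda^2=0$. □

## 4. Examples

The examples are worked out analytically. In each of them $\bar\mu^k=0$, and $x^k$ is an infeasible stationary point of the subproblem that depends only on $\rho=\rho_k$. If $\rho_k$ were eventually constant, then $\beta^k$ would eventually be a positive constant, contradicting Step 3. Hence $\rho_k\to\infty$.

### 4.1. The conclusion

**Example 4.1.** Consider

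$$\min\ -x_1\quad\text{s.t.}\quad x_1-x_2=0,\quad x_1x_2=0.$$

The subproblems have global minimizers, and these converge to the only feasible point $0$. MPSC RCPLD holds there and MPSC LICQ fails. The origin is M-stationary, with $\lambda_G=1$ and $\lambda_h=\lambda_H=0$. It is not S-stationary, because $(-1,0)$ is not a multiple of $(1,-1)$. Thus neither theorem of [11] applies, while Theorems 3.5 and 3.6 do. Their conclusion cannot be raised to S-stationarity.

### 4.2. The assumptions

**Example 4.2** (the curvature test). For

$$\min\ -x_1-x_2\quad\text{s.t.}\quad x_1x_2=0,$$

the point $x^k=\rho^{-1/3}(1,1)$ is stationary for the subproblem, and $M_k$ has eigenvalues $3\rho^{1/3}$ and $-\rho^{1/3}$. The limit $0$ has the unique multipliers $\lambda_G=\lambda_H=1$ and is not M-stationary. So the tolerance $o(\rho^{1/3})$ cannot be relaxed to $O(\rho^{1/3})$, even under MPSC LICQ.

Without the test, even W-stationarity can fail under MPSC RCPLD. Consider

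$$\min\ -x_1\quad\text{s.t.}\quad x_2(x_2-2x_1^2)=0.$$

Both factors have gradient $(0,1)$ at the origin. Hence MPSC RCPLD holds and the origin is not W-stationary. Yet the points $(t,t^2)$ with $t=(4\rho)^{-1/7}$ are stationary for the subproblems and converge to it.

**Example 4.3** (the exponent $\alpha$). Let $\alpha\in[1/3,1]$ and consider

$$\min\ x_3-x_1-x_2\quad\text{s.t.}\quad x_1-x_2-2x_3\le0,\quad x_2-x_1-2x_3\le0,\quad x_1x_2=0.$$

The functions $g,G,H$ are affine, so MPSC RCPLD, (EB1) and (EB2) hold. Where both inequalities are violated,

$$L_\rho(x,0)=x_3-x_1-x_2+\tfrac\rho2x_1^2x_2^2+\gamma(x_1-x_2)^2+4\gamma x_3^2.$$

The point $x^k=(\rho^{-1/3},\rho^{-1/3},-1/(8\gamma))$ lies in this region and is stationary. The Hessian there has the positive eigenvalues $3\rho^{1/3}$, $4\gamma-\rho^{1/3}$ and $8\gamma$, so $x^k$ is a strict local minimizer.

At the limit $0$, a W-stationary multiplier has $\lambda_g=(a,b)\ge0$ with $a+b=1/2$, and

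$$\lambda_G=1-(a-b)\ge\tfrac12,\qquad\lambda_H=1+(a-b)\ge\tfrac12.$$

The origin is therefore not M-stationary. Thus the range of $\alpha$ in Theorem 3.5 cannot be enlarged, and (15) cannot be omitted from Theorem 3.6.

**Example 4.4** (the error bounds). Consider

$$\min\ -x_1\quad\text{s.t.}\quad x_2(x_2-2x_1^2)=0,\quad x_2(x_2-4x_1^2)=0,$$

with $G_1=G_2=x_2$. Here $\mathcal X=\{x:x_2=0\}$. Since $x_2=2H_1-H_2$,

$$\operatorname{dist}(x,\mathcal X)\le2\sum_{t=1}^2\min\{|G_t(x)|,|H_t(x)|\}.$$

In the coordinates $x_1>0$ and $z=x_2/x_1^2$, the subproblem objective is $-x_1+\frac\rho2x_1^8\,w(z)$, where

$$w(z)=z^2\big((z-2)^2+(z-4)^2\big),\qquad w'(z)=4z(z-2)(2z-5).$$

The function $w$ has a strict local minimum $125/8$ at $z=5/2$. Hence $(t,\frac52t^2)$, with $t=(2/(125\rho))^{1/7}$, is a strict local minimizer of the subproblem. Its limit $0$ is not W-stationary, because all four factors have gradient $(0,1)$ there. An error bound for $\mathcal X$ alone therefore cannot replace the subsystem error bounds of Definition 2.3.
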